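\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage[inline]{enumitem}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\DeclareMathOperator{\nni}{nni}
\DeclareMathOperator{\rf}{rf}
\newcommand{\Al}{\textsc{Align}}
\newcommand{\Po}{\textsc{Pool}}
\newcommand{\NP}{\textsc{NP}}

\title{The Approximability of Nearest Neighbor Interchange\\ Between Unlabeled Dendrograms}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We study the number of nearest neighbor interchanges needed to turn one binary tree into another when no correspondence between their leaves is given. This quantity measures how much a hierarchical clustering of unlabeled data changes from one time step to the next. Computing it has long been known to be \NP-hard. We determine its approximability up to the constant in the exponent. For trees with $n$ leaves we give a deterministic polynomial-time $2^{O(\sqrt{\log n})}$-approximation. We also show that every constant factor is \NP-hard, and that for some $c>0$ the factor $2^{c\sqrt{\log n}}$ cannot be achieved unless \NP{} has quasi-polynomial-time algorithms. Both bounds also hold for the Robinson--Foulds distance between unlabeled trees.
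\end{abstract}

\section{Introduction}

A hierarchical clustering summarizes a data set by a tree, and data that changes over time yields a sequence of trees. Dey, Rossi, and Sidiropoulos~\cite{DRS} posed the problem of making such a sequence coherent when the points carry no identities, so that the correspondence between successive trees is part of the output. They measure coherence by the distortion of merge heights. They close by proposing that a combinatorial measure, such as nearest neighbor interchange (NNI), be used in its place.

For two given trees this proposal is a classical problem, the NNI distance between unlabeled trees. The distance was introduced for labeled trees by Robinson~\cite{Rob}. In that setting it is \NP-hard~\cite{DHJ} and has an $O(\log n)$-approximation~\cite{LTZ,DHJ}. The approximation algorithm starts by reading off the clusters that the two trees share. Without labels, deciding which clusters to share is the main difficulty.

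DasGupta et al.~\cite{DHJ} proved that the unlabeled NNI distance is \NP-hard. Lafond et al.~\cite{LEHM} proved the same for the unlabeled form of the Robinson--Foulds distance~\cite{RF}, and gave a fixed-parameter algorithm for it. For the related edit distance between unordered trees, counting isomorphism types of subtrees gives a ratio linear in the height~\cite{AFHTT}. We know of no earlier $n^{o(1)}$-approximation, and no superconstant hardness of approximation, for either of the two unlabeled distances.

In this paper we show that the best polynomial-time ratio for both is $2^{\Theta(\sqrt{\log n})}$, unless \NP{} has quasi-polynomial-time algorithms. Thus removing the labels rules out every polylogarithmic ratio, but a ratio smaller than any power of $n$ remains achievable.

\subsection*{Problem formulation}

A \emph{shape} is a rooted binary tree with unordered children and unlabeled leaves. A single leaf is a shape. The \emph{cluster} of a node $a$ is the set of leaves below it, and its \emph{size} $|a|$ is the number of those leaves. Every node counts as its own ancestor and descendant. Logarithms are to base $2$.

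\paragraph*{Similarity of shapes.}
An \emph{interchange} replaces a subtree $((A,B),C)$ by $((A,C),B)$. For shapes $T,T'$ with $n$ leaves each, $\nni(T,T')$ is the least number of interchanges that turn $T$ into a tree isomorphic to $T'$.

Let $\varphi$ be a bijection from the leaves of $T$ to those of $T'$. If $\varphi$ maps the cluster of $a$ onto the cluster of $b$, then $a$ and $b$ are \emph{kept}, and each is the \emph{partner} of the other. All remaining nodes of the two trees are \emph{lost}. The \emph{cost} of $\varphi$ is the number of lost nodes. The Robinson--Foulds distance $\rf(T,T')$ is the least cost of a bijection. The following relation is standard.

\begin{lemma}[\cite{CW,LTZ}]\label{lem:rfnni}
We have $\rf(T,T')\le 2\nni(T,T')$. Conversely, a bijection of cost $k$ can be converted in polynomial time into a sequence of $O(k\log n)$ interchanges.
\end{lemma}
\begin{proof}
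An interchange replaces one cluster by another, which gives the first claim. For the second, contract the edge above every lost node. The two trees become equal, and a node with $d\ge3$ children accounts for $d-2$ lost nodes on each side. Its two binary resolutions are trees on the same $d$ labeled objects. Any two such trees are joined by $O(d\log d)$ interchanges, computable in polynomial time~\cite{CW,LTZ}.
\end{proof}

\paragraph*{Temporal version.}
A \emph{dendrogram} is a rooted binary tree whose nodes have heights that are zero at the leaves and do not decrease toward the root. It \emph{$\chi$-fits} a metric on its leaves if the distance between any two leaves is within $\chi$ of the height of their lowest common ancestor. Replacing distortion by interchanges in the generalized problem of~\cite{DRS} gives the following.

\begin{definition}\label{def:temporal}
Let $M_1,\dots,M_t$ be metric spaces with $n$ points each, called levels. An \textsc{Interchange $(\chi,\rho)$-Clustering} is a sequence of dendrograms $T_1,\dots,T_t$ such that $T_i$ $\chi$-fits $M_i$, together with, for each $i<t$, at most $\rho$ interchanges turning the shape of $T_i$ into that of $T_{i+1}$. A level is \emph{resolved} if exactly one binary tree on its points can be given heights that $\chi$-fit it.
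\end{definition}

\paragraph*{Overview.}
In Section~\ref{sec:forests} we extend $\rf$ to forests and show that solutions can be subtracted as well as added. Both bounds rest on this. Section~\ref{sec:alg} gives the approximation algorithm (Theorem~\ref{thm:alg}), and Section~\ref{sec:hard} gives the matching hardness (Theorem~\ref{thm:hard}). Section~\ref{sec:cons} transfers both to unrooted trees and to temporal clustering with resolved levels. It also shows that for unresolved levels no approximation is possible unless $\textsc{P}=\NP$.

\section{Forests}\label{sec:forests}

A \emph{forest} is a finite multiset of shapes, and $F+G$ denotes disjoint union. Kept nodes, lost nodes, cost, and $\rf$ are defined as before for two forests with equally many leaves. Leaves are always kept. Partners have equal size, and passing to partners preserves both ancestry and disjointness of clusters.

\paragraph*{Dissolving.}
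To \emph{dissolve} a set of internal nodes that is closed under taking ancestors is to delete it. The result is a forest on the same leaves. We use two immediate facts.
\begin{enumerate}[label=(D\arabic*),itemsep=0pt]
\item If $\tilde F$ arises from $F$ by dissolving $k$ nodes, the identity is a bijection of cost $k$ from $F$ to $\tilde F$.
\item If all internal nodes larger than a given size are dissolved on both sides of a bijection, every remaining node retains its status as kept or lost.
\end{enumerate}

\paragraph*{Cancellation.}
The next lemma uses the classical way of subtracting bijections by following orbits, familiar from the involution principle~\cite{GM}. What matters here is that it does not increase the cost.

\begin{lemma}\label{lem:cancel}
Given a bijection $\varphi$ from $F+G$ to $F'+G$, one can compute in polynomial time a bijection $\psi$ from $F$ to $F'$ of no greater cost. In particular, $\rf(F+G,F'+G)=\rf(F,F')$.
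\end{lemma}
\begin{proof}
Identify the two copies of $G$. Starting from a leaf $x$ of $F$, apply $\varphi$ until a leaf of $F'$ is reached, and call that leaf $\psi(x)$. Since $\varphi$ is injective and no leaf of $F$ is in its image, these walks terminate and are pairwise disjoint. So $\psi$ is a bijection.

On the nodes of $F$, $G$, and $F'$, draw an arc from every node kept on the domain side of $\varphi$ to its partner. All in-degrees and out-degrees are at most one, no arc enters $F$, and no arc leaves $F'$. Consider the maximal path from a node $a$ of $F$. If it ends at a node $b$ of $F'$, then $\psi$ maps the cluster of $a$ onto that of $b$. Otherwise it ends at a node that is lost on the domain side of $\varphi$. The paths are disjoint, so $\psi$ loses no more nodes in $F$ than $\varphi$ loses in $F+G$. Following the arcs backward gives the same statement for $F'$.

The reverse inequality between the distances follows by extending a bijection by the identity on $G$.
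\end{proof}

\paragraph*{Certificates.}
We regard forests as elements of the free abelian group generated by shapes. A \emph{certificate} for an element $X$ of this group is a bijection between two forests $F,F'$ with $F-F'=X$. Certificates for $X$ and $Y$ give certificates for $X+Y$ and for $X-Y$, and in both cases the costs add.

Any certificate for $F-F'$ can be converted in polynomial time into a bijection from $F$ to $F'$ of no greater cost. To do so, cancel all trees common to its two sides by Lemma~\ref{lem:cancel}, and then add the identity on the trees common to $F$ and $F'$.

\section{Approximation Algorithm}\label{sec:alg}

In this section we approximate $\rf(T,T')$ for two fixed shapes with $n$ leaves. We divide node sizes into about $\sqrt{\log n}$ bands, each spanning a factor $B\approx2^{\sqrt{\log n}}$. A similar balance between the number and the width of scales appears in the work of Ostrovsky and Rabani on edit distance~\cite{OR}. Each band will multiply the approximation ratio by a constant and add a polynomial in $B$.

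\paragraph*{Bands.}
We may assume that $n$ exceeds a suitable constant. Let $B=2^{\lceil\sqrt{\log n}\rceil}$, and define $H$ by $B^H<n\le B^{H+1}$. Then $H\le\sqrt{\log n}$ and $H+3\le B$. A node $a$ is in \emph{band} $i\geq 0$ if $B^i<|a|\le B^{i+1}$. Leaves are in no band.

We identify a node with the subtree below it. A \emph{subforest} of $T$ is a set of such subtrees with disjoint clusters. For $0\le h\le H$, an \emph{$h$-instance} is a pair $(G,G')$ of subforests of $T$ and $T'$ that have the same number of leaves, at most $B^{h+1}$. It is \emph{low} if it has no node in band $h$.

\paragraph*{Sieves.}
The algorithm needs places to cut long paths that an unknown optimal bijection respects. Since partners have equal size, we select these places by size. Let $Q$ be the least power of $B$ that is at least $2nB^2$. Given a map $\kappa:\{1,\dots,n\}\to\mathbb Z_Q$, a power $q$ of $B$ with $1\le q\le Q$, and $r\in\mathbb Z_Q$, define the \emph{sieve}
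\[
\Sigma(q,r)=\{s:\kappa(s)\equiv r \pmod q\}.
\]
For a set $\Sigma$ of sizes, a \emph{$\Sigma$-node} is a node whose size lies in $\Sigma$.

\begin{lemma}\label{lem:color}
One can compute $\kappa$ in polynomial time so that, for all $q$ and $r$, every upward path of $Bq$ nodes in $T$ or $T'$ contains a $\Sigma(q,r)$-node.
\end{lemma}
\begin{proof}
Choose the values of $\kappa$ independently and uniformly. Sizes along a path are distinct, so a given path misses a given sieve with probability $(1-1/q)^{Bq}\le e^{-B}$. There are fewer than $4n$ choices for the lowest node of the path and at most $2Q$ choices of $(q,r\bmod q)$. Since $Q\le2nB^3$, the expected number of failures is at most $8nQe^{-B}<1$. The method of conditional expectations finds a map with no failure.
\end{proof}

Fix such a map, and let $\mathcal S$ consist of all sieves together with the empty set.

\begin{lemma}\label{lem:top}
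Let $G$ be a subforest of $T$ or $T'$ with at most $B^{i+d}$ leaves. Let $U$ be a set of band-$i$ nodes that is closed under taking ancestors in $G$ and contains no $\Sigma(q,r)$-node. Then $|U|\le B^{d+1}q$. If $q=1$, then $U$ is empty.
\end{lemma}
\begin{proof}
The minimal nodes of $U$ have disjoint clusters of size greater than $B^i$, so there are at most $B^d$ of them. Their paths to the roots of $G$ cover $U$, and each has fewer than $Bq$ nodes by Lemma~\ref{lem:color}. When $q=1$, the sieve contains every size.
\end{proof}

\paragraph*{Algorithm.}
There are two mutually recursive procedures, and each returns a bijection. The procedure $\Al_h$ takes an $h$-instance and calls $\Po_h$. The procedure $\Po_h$ takes a low $h$-instance and calls $\Al_i$ for $i<h$. The final output is $\Al_H(T,T')$.

The procedure $\Al_h(G,G')$ is a dynamic program. It exploits the fact that the nodes in band $h$, which we call \emph{big}, branch fewer than $B$ times on each side. Place auxiliary roots $o,o'$ above $G,G'$. We compute a bijection and a \emph{value} for every pair $(a,b)$ of big nodes of equal size in $G$ and $G'$, in order of increasing size, and last for $(a,b)=(o,o')$.

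\begin{description}[itemsep=0pt]
\item[Step 1: List the options.] An option is a pair of sets $\mathcal A,\mathcal B$ of big proper descendants of $a$ and $b$, of one of two kinds. In a \emph{single} option, each set has one element. In the \emph{$\Sigma$-option}, for $\Sigma\in\mathcal S$, the sets consist of the maximal big $\Sigma$-nodes strictly below $a$ and $b$. We retain only the options for which $\mathcal A$ and $\mathcal B$ have a size-preserving perfect matching.
\item[Step 2: Evaluate each option.] Find such a matching of least total value. The big proper descendants of $a$ and $b$ that lie in no subtree of $\mathcal A\cup\mathcal B$ are \emph{discarded}. On each side, the leaves of $a$ or $b$ outside these subtrees are partitioned by maximal subtrees with no big node. This gives a low $h$-instance, on which we run $\Po_h$. The value of the option is the sum of the value of the matching, the number of discarded nodes, and the cost returned by $\Po_h$.
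\item[Step 3: Keep the best.] Store the least value, and the union of the bijections used to obtain it.
\end{description}
By induction, the cost of each stored bijection is at most its value. We return the one stored for $(o,o')$.

The procedure $\Po_h(G,G')$ treats each band separately and combines the results through certificates. Let $\partial_i$ dissolve all nodes in bands $i$ and higher. Then $\partial_h$ fixes $G$ and $G'$, and $\partial_0G=\partial_0G'$ since both consist of single leaves. With $X=G-G'$ we therefore have
\begin{equation}\label{eq:bands}
X=\sum_{i=0}^{h-1}(\partial_{i+1}X-\partial_iX).
\end{equation}
It suffices to certify each term. Fix $i$, and put $Y=\partial_{i+1}G$, $Y'=\partial_{i+1}G'$, $Z=Y-Y'$, and $J=h-i+2$. On forests with no node above band $i$, let $\Pi_\Sigma$ dissolve every band-$i$ node that has no $\Sigma$-node among its ancestors. Thus $\Pi_\varnothing=\partial_i$. The operators $\partial_i$ and $\Pi_\Sigma$ act tree by tree, so they extend linearly to differences of forests. We perform the following steps for every $r\in\mathbb Z_Q$ and every power $q_0\ge1$ of $B$ with $q_0B^J\le Q$, and keep the cheapest result.

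\begin{description}[itemsep=0pt]
\item[Step 1: Telescope.] For $0\le j\le J$, let $q_j=q_0B^j$ and $\Sigma_j=\Sigma(q_j,r)$. Let $\Sigma_{J+1}=\varnothing$, and write $\Pi_j=\Pi_{\Sigma_j}$. The $i$-th term of~\eqref{eq:bands} is
\begin{equation}\label{eq:tele}
Z-\partial_iZ=(Z-\Pi_0Z)+\sum_{j=0}^{J}(\Pi_jZ-\Pi_{j+1}Z).
\end{equation}
Certify $Z-\Pi_0Z$ by (D1).
\item[Step 2: Match.] For each $0\le j\le J$, let $A_j$ and $A'_j$ be the sets of maximal band-$i$ $\Sigma_j$-nodes of $Y$ and $Y'$. These are the band-$i$ roots of $\Pi_jY$ and $\Pi_jY'$. Since $\Sigma_{j+1}\subseteq\Sigma_j$, we have $\Pi_{j+1}\Pi_j=\Pi_{j+1}$, and so
\[
\Pi_jZ-\Pi_{j+1}Z=\sum_{a\in A_j}(a-\Pi_{j+1}a)-\sum_{b\in A'_j}(b-\Pi_{j+1}b).
\]
Any size-preserving partial matching between $A_j$ and $A'_j$ yields a certificate for this element. The term of an unmatched node is certified by (D1). The two terms of a matched pair combine to
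\[
(a-b)-(\Pi_{j+1}a-\Pi_{j+1}b),
\]
which is certified by $\Al_i(a,b)$ together with $\Al_i(\Pi_{j+1}a,\Pi_{j+1}b)$. Find the partial matching of least total cost by weighted bipartite matching.
\item[Step 3: Add.] Sum these certificates according to~\eqref{eq:tele}.
\end{description}
Finally, sum over $i$ and convert the resulting certificate for $X$ into a bijection from $G$ to $G'$.

\paragraph*{Analysis.}
Let $\beta_h=4B^7(10^h-1)$. The next two lemmas together form an induction on $h$. The first charges losses in the top band at a rate that does not depend on $h$. This is what prevents the powers of $B$ from compounding.

\begin{lemma}\label{lem:align}
Suppose that $\Po_h$ returns cost at most $\beta_h$ times the optimum on every low $h$-instance. Let $(G,G')$ be an $h$-instance with a bijection $\varphi$ that loses $z$ nodes in band $h$ and $z'$ other nodes. Then $\Al_h(G,G')$ returns cost at most $5B^4z+\beta_hz'$.
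\end{lemma}
\begin{proof}
Let $q\ge1$ be the least power of $B$ that exceeds $z$. Then $q\le Q$, and either $q=1$ or $q\le Bz$. The $q$ sieves with modulus $q$ are disjoint, so one of them, $\Sigma$, contains the size of no lost big node.

We describe one sequence of options available to the dynamic program. It starts at $(o,o')$ and otherwise visits only pairs of partners under $\varphi$. At $(a,b)$, consider the maximal kept big nodes strictly below $a$.

If there is exactly one, take the single option consisting of that node and its partner. Every node discarded by this option is lost by $\varphi$. Different steps discard different nodes, so all steps of this kind discard at most $z$ nodes in total.

Otherwise take the $\Sigma$-option. All big $\Sigma$-nodes are kept, so $\varphi$ matches $\mathcal A$ perfectly with $\mathcal B$, and we use this matching. Apply Lemma~\ref{lem:top}, with $d=1$, to the forests strictly below $a$ and $b$. It shows that at most $2B^2q$ nodes are discarded, and none if $q=1$. In both cases the number is at most $2B^3z$.

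The kept big nodes of $G$, together with $o$, form a tree with fewer than $B$ leaves. At most $2B$ of its nodes have a number of children other than one. Hence the $\Sigma$-option is taken at most $2B$ times, and at most $z+4B^4z\le5B^4z$ nodes are discarded overall.

The low instances passed to $\Po_h$ partition the nodes that are not big. The map $\varphi$ restricts to a bijection on each of them, and the costs of these restrictions sum to $z'$. So the calls to $\Po_h$ contribute at most $\beta_hz'$.
\end{proof}

\begin{lemma}\label{lem:pool}
Suppose that the conclusion of Lemma~\ref{lem:align} holds for $\Al_i$ for every $i<h$. Then $\Po_h$ returns cost at most $\beta_h\rf(G,G')$ on every low $h$-instance $(G,G')$.
\end{lemma}
\begin{proof}
If $h=0$, both forests consist of single leaves and the cost is zero. Otherwise let $\varphi$ be an optimal bijection, of cost $\delta\le2n$, and fix $i<h$. By (D2), $\varphi$ has cost at most $\delta$ as a bijection from $Y$ to $Y'$.

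\emph{Choice of parameters.} Let $q_0$ be the largest power of $B$ that is at most $\max(1,\delta/B^{h-i})$. Then
\[
B\delta<q_J\le\max(B^{h+2},B^2\delta)\le Q,
\]
so the algorithm tries this value. Let $k_j$ be the number of lost band-$i$ $\Sigma_j$-nodes in $Y$ and $Y'$. For uniformly random $r$, a given size lies in $\Sigma_j$ with probability $1/q_j$. Hence some $r$ satisfies $\sum_{j=0}^Jq_jk_j\le(J+1)\delta\le B\delta$. For this $r$,
\begin{equation}\label{eq:hits}
q_jk_j\le B\delta\quad(0\le j\le J),\qquad\text{and so}\qquad k_J=0.
\end{equation}

\emph{The first term.} If $q_0=1$, then $\Pi_0$ dissolves nothing. Otherwise, by Lemma~\ref{lem:top} with $d=h+1-i$, it dissolves at most $2B^{h-i+2}q_0\le2B^2\delta$ nodes of $Y$ and $Y'$.

Now fix $0\le j\le J$. We bound the cost of the matching that joins $a\in A_j$ to $b\in A'_j$ exactly when they are partners under $\varphi$.

\emph{Unmatched nodes.} Let $a\in A_j$ be unmatched. If $a$ is lost, charge it to itself. Otherwise its partner is a $\Sigma_j$-node outside $A'_j$, and so has a proper ancestor $w$ that is a $\Sigma_j$-node. The node $w$ is lost, because a partner of $w$ would contradict the maximality of $a$. Charge $a$ to $w$. Treat $A'_j$ symmetrically.

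The nodes charged to $w$ from the opposite side have disjoint band-$i$ partners below $w$, so there are fewer than $B$ of them. Thus at most $Bk_j$ nodes are unmatched. For $j=J$ there are none. For $j<J$ each costs at most $B^2q_{j+1}$ by Lemma~\ref{lem:top}. By~\eqref{eq:hits}, their total cost is at most $B^4q_jk_j\le B^5\delta$.

\emph{Matched pairs.} The matched pairs are disjoint, so the restrictions of $\varphi$ to them have total cost at most $\delta$. Now view the restriction to $(a,b)$ as a bijection from $\Pi_{j+1}a$ to $\Pi_{j+1}b$. A previously kept node $v$ becomes lost only if it survives while its partner is dissolved. Such a node is in band $i$, and none exists when $j=J$.

Let $j<J$. The partner of $v$ has no $\Sigma_{j+1}$-node among its ancestors, while $v$ has one. So $v$ is not a $\Sigma_{j+1}$-node, and the lowest $\Sigma_{j+1}$-node $w$ above $v$ is lost by $\varphi$. By Lemma~\ref{lem:top}, applied to the forest strictly below $w$, a given $w$ arises from at most $B^2q_{j+1}$ nodes $v$. Over all pairs, at most $B^2q_{j+1}k_{j+1}\le B^3\delta$ nodes become lost.

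All these additional losses are in band $i$. By the hypothesis on $\Al_i$, the two calls for all the matched pairs together cost at most
\[
2\beta_i\delta+5B^4(2+B^3)\delta\le(2\beta_i+6B^7)\delta.
\]

\emph{Total.} There are $h-i+3$ values of $j$, and $2B^2+B^5\le2B^7$. So the certificate for band $i$ costs at most
\[
(h-i+3)(2\beta_i+8B^7)\delta=4B^7\cdot2(h-i+3)10^i\,\delta.
\]
Since $\sum_{d\ge1}2(d+3)10^{-d}=74/81<1$, the integer $\sum_{i<h}2(h-i+3)10^i$ is at most $10^h-1$. Summing over $i$ gives cost at most $\beta_h\delta$.
\end{proof}

\begin{theorem}\label{thm:alg}
There is a deterministic polynomial-time algorithm that, given shapes $T,T'$ with $n$ leaves, returns a bijection of cost at most $2^{O(\sqrt{\log n})}\rf(T,T')$ and a sequence of at most $2^{O(\sqrt{\log n})}\nni(T,T')$ interchanges turning $T$ into $T'$.
\end{theorem}
\begin{proof}
By Lemmas~\ref{lem:align} and~\ref{lem:pool}, $\Al_H(T,T')$ has ratio at most $5B^7 10^H=2^{O(\sqrt{\log n})}$. Lemma~\ref{lem:rfnni} converts its output into interchanges at the price of a further factor $O(\log n)$.

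It remains to bound the running time. Every call that $\Po$ makes has the form $\Al_i(\Pi_\Sigma a,\Pi_\Sigma b)$, where $a\in T$ and $b\in T'$ are band-$i$ nodes of equal size and $\Sigma\in\mathcal S$. The sieve with $q=1$ covers the call $\Al_i(a,b)$. There are $O(n^2Q)$ such calls, and we tabulate them in order of increasing $i$. One entry requires polynomially many calls to $\Po_i$. Each of these reads entries from lower bands, solves polynomially many matching problems, and manipulates certificates of polynomial size. The same holds for the final call, so the total time is polynomial.
\end{proof}

\section{Hardness of Approximation}\label{sec:hard}

In this section we show that the exponent in Theorem~\ref{thm:alg} has the right order. For a loopless multigraph $\Gamma$, let $u(\Gamma)$ be the least fraction of its edges left uncut by a bipartition of its vertices. We use the gap form of \textsc{Max-Cut}.

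\begin{theorem}[H\aa stad~\cite{Has}]\label{thm:maxcut}
There are rational constants $0<u_0<u_1<1$ such that it is \NP-hard to distinguish $u(\Gamma)\le u_0$ from $u(\Gamma)\ge u_1$.
\end{theorem}

We construct an operation on pairs of shapes that multiplies their distance by roughly $R(1+u(\Gamma))$, for a known integer $R$. Iterating it amplifies the gap, in the manner of self-improving reductions such as~\cite{KMR}.

Each vertex of $\Gamma$ will own a chain of subtrees, placed alternately in the two output trees. Consecutive members of a chain are close. Pairing them off can leave either the first or the last member unpaired, and this choice encodes the side of the vertex.

\paragraph*{Construction.}
The \emph{comb} of shapes $t_1,\dots,t_k$ is $(\cdots((t_1,t_2),t_3)\cdots,t_k)$. A \emph{caterpillar} is a comb of single leaves. To \emph{join} two shapes is to make them the children of a new root, and to \emph{grow} a shape is to join it with a single leaf.

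Let $\Gamma=(V,E)$ have $m$ edges and no isolated vertices, so that $|V|\le2m$, and write $u=u(\Gamma)$. The construction takes shapes $p_0,p_1$ with $N$ leaves each, an even integer $r\ge2$, and an integer $W\ge1$. Put $R=rm$ and $S=2NR$. A \emph{type} is a pair $(i,e)\in\{1,\dots,r\}\times E$, and $i$ is its \emph{copy}. Number the types $1,\dots,R$ in order of nondecreasing copy. Assign to type $j$ the integer interval
\[
I_j=\bigl(2S+2N(j-1),\;2S+2Nj\bigr]\subseteq(2S,3S].
\]

\begin{description}[itemsep=0pt]
\item[Step 1: Tokens.] The \emph{token} of type $j$ and \emph{state} $s\in\{0,1\}$ is built from a copy of $p_s$, called its \emph{core}. Grow the core to size $S$. Join it with a caterpillar to reach size $\min I_j$. Grow it to size $\max I_j$, and join it with a caterpillar to reach size $4S$. The $2N$ nodes with size in $I_j$ form the \emph{stem} of the token. Every other node has size at most $2S$ or exactly $4S$.
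\item[Step 2: Items.] A type $(i,e)$ is \emph{incident} to a vertex $x$ if $x\in e$. For $x\in V$ and $0\le k\le r\deg(x)$, the \emph{item} $w_{x,k}$ is a comb of $R$ tokens, one of each type in order, grown $W$ times. The tokens of the first $k$ types incident to $x$ have state $1$, and all others have state $0$. The top $W$ nodes form the \emph{stem} of the item. Their sizes fill the interval $(4SR,4SR+W]$.
\item[Step 3: Output.] Let $P$ be a comb of the $R+|V|$ items with $k$ even. Let $P'$ be a comb of the $R$ items with $k$ odd, followed by $|V|$ \emph{loose} tokens of each type and by $|V|W$ single leaves. Exactly one loose token of each type has state $1$.
\end{description}
Both $P$ and $P'$ have
\begin{equation}\label{eq:size}
N'=(R+|V|)(4SR+W)\le2R(8R^2N+W)
\end{equation}
leaves. The nodes of the two outer combs are larger than any item. So the size of a node determines whether it lies on an item stem, on a token stem of a given type, or on no stem.

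\begin{lemma}\label{lem:yes}
$\nni(P,P')\le R(1+u)\nni(p_0,p_1)+O\bigl(m(R+W)\log N'\bigr)$.
\end{lemma}
\begin{proof}
Let $\sigma:V\to\{0,1\}$ leave $um$ edges uncut. For each $x$, set aside $w_{x,0}$ if $\sigma(x)=0$, and $w_{x,r\deg(x)}$ if $\sigma(x)=1$. Pair the remaining items of $x$ consecutively. This gives $R$ pairs in all. Each has one item in $P$ and one in $P'$, and the two differ in a single core. Change that core in $P$, using $\nni(p_0,p_1)$ interchanges.

The items set aside contain $|V|$ tokens of each type $(i,e)$. If $e$ has endpoints $x,y$, then $\sigma(x)+\sigma(y)$ of these tokens have state $1$. When $e$ is uncut, change one core so that exactly one has state $1$. This takes $Ru$ further changes of a core.

In the resulting tree, dissolve the outer comb, and dissolve the items set aside down to their tokens and single leaves. We obtain the same forest as by dissolving the outer comb of $P'$. On each side $R-1+|V|(R+W)$ nodes are dissolved. So there is a bijection of cost at most $6m(R+W)$, and Lemma~\ref{lem:rfnni} completes the proof.
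\end{proof}

\begin{lemma}\label{lem:no}
$\rf(P,P')\ge r\cdot\min\bigl\{W,\;m(1+u)\rf(p_0,p_1)\bigr\}$.
\end{lemma}
\begin{proof}
Let $\delta=\rf(p_0,p_1)\le2N$, and fix a bijection $\varphi$ from $P$ to $P'$. Call an item \emph{broken} if its whole stem is lost, and let $b$ be the number of broken items in the two trees. Their stems contain $bW$ lost nodes, so we may assume $b\le r$.

A kept node on an item stem has its partner on an item stem. The nodes of one stem are nested, so their partners lie in a single item. Hence $\varphi$ pairs the unbroken items of $P$ with those of $P'$, and there are at least $R-b$ pairs. For each pair, choose two partners on the stems and call their two clusters a \emph{zone}. The leaves in none of these zones form the \emph{outer zone}. The map $\varphi$ sends the $P$-side of every zone onto its $P'$-side, and every token lies within one zone. The tokens of the outer zone are the loose ones and those of the broken items.

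Call a type \emph{unbalanced} in a zone if the two sides of the zone contain different numbers of state-$1$ tokens of that type. We claim that the tokens of that type in that zone then contain at least $\delta$ lost nodes.

If one of them loses its whole stem, the claim holds because $2N\ge\delta$. Otherwise their kept stem nodes pair them off across the zone, just as for items, and some pair has different states. Let $v,v'$ be partners on the stems of such a pair. Then $\varphi$ restricts to a bijection between the subtrees at $v$ and $v'$, which are identical apart from their cores. Dissolving all nodes of size greater than $N$ turns these subtrees into $p_0+G$ and $p_1+G$ for a common forest $G$. By (D2) and Lemma~\ref{lem:cancel}, at least $\delta$ nodes below $v$ and $v'$ are lost. This proves the claim.

We now count unbalanced types. An item of $P$ has an even number of state-$1$ tokens, and an item of $P'$ has an odd number. So the zone of every pair of items has an unbalanced type.

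For the outer zone, call a copy $i$ \emph{clean} if, in every broken item $w_{x,k}$, the tokens of copy $i$ incident to $x$ all have the same state. By the ordering of the types, each item violates this condition for at most one copy. So at least $r-b$ copies are clean. Fix a clean copy $i$. Let $z_x$ be the number of broken items of $x$ in $P$ for which this common state is $1$, minus the corresponding number in $P'$. For an edge $e$ with endpoints $x,y$, the numbers of state-$1$ tokens of type $(i,e)$ on the two sides of the outer zone differ by
\[
z_x+z_y-1.
\]
This is nonzero whenever $z_x\equiv z_y\pmod2$. The parities of the $z_x$ define a bipartition of $V$, so at least $um$ types of copy $i$ are unbalanced in the outer zone.

The lost nodes counted for different zones or types are distinct, and none lies on an item stem. The cost of $\varphi$ is therefore at least
\[
bW+(R-b)\delta+(r-b)um\delta\;\ge\;bW+(r-b)m(1+u)\delta\;\ge\;r\min\{W,\,m(1+u)\delta\}.\qedhere
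\]
\end{proof}

The parameter $W$ is multiplied by $r$ in Lemma~\ref{lem:no}, but not in Lemma~\ref{lem:yes}. When $r$ is large, we can therefore make the item stems long enough for the lower bound at negligible cost to the upper bound.

\begin{theorem}\label{thm:hard}
Each of $\nni$ and $\rf$ is \NP-hard to approximate within every constant factor. Moreover, there is a constant $c>0$ such that neither can be approximated in polynomial time within $2^{c\sqrt{\log n}}$ on shapes with $n$ leaves, unless every problem in \NP{} can be solved in deterministic time $2^{O(\log^2 s)}$ on inputs of length $s$.
\end{theorem}
\begin{proof}
Let $\Gamma$ be an instance from Theorem~\ref{thm:maxcut}, with $m$ larger than a suitable constant, and let $1\le L\le\lceil\log m\rceil$. Put
\[
r=2^Lm^3,\qquad R=rm,\qquad W_\ell=4m^4(2R)^\ell,\qquad A=1+\tfrac12(u_0+u_1).
\]
Let $P_0$ be the caterpillar with $2m^3+2$ leaves, and let $P'_0$ be the comb of $m^3+1$ two-leaf shapes. One interchange creates each missing two-leaf shape, so $\nni(P_0,P'_0)\le m^3$. The tree $P_0$ has $m^3$ internal nodes of odd size and $P'_0$ has none. A bijection between two shapes loses equally many nodes on each side, so $\rf(P_0,P'_0)\ge2m^3$.

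For $0\le\ell<L$, obtain $(P_{\ell+1},P'_{\ell+1})$ by applying the construction to $(P_\ell,P'_\ell)$ with parameters $r$ and $W_\ell$. By~\eqref{eq:size} and induction, $P_\ell$ has at most $R^{5(\ell+1)}$ leaves. So the number $n$ of leaves of $P_L$ satisfies
\begin{equation}\label{eq:n}
\log n=O(L\log m)=O(\log^2m),
\end{equation}
and the trees can be built in time polynomial in $n$. Let $y_\ell=m^3(AR)^\ell$ and $\gamma=(1+u_1)/A>1$.

Suppose first that $u\le u_0$. We show by induction that $\nni(P_\ell,P'_\ell)\le y_\ell$. By~\eqref{eq:n}, for large $m$ the additive term in Lemma~\ref{lem:yes} is at most $m^2(R+W_\ell)$. Also $m^2R\le Ry_\ell/m$ and $m^2W_\ell\le4ry_\ell=4Ry_\ell/m$. Therefore
\[
\nni(P_{\ell+1},P'_{\ell+1})\le(1+u_0+5/m)Ry_\ell\le y_{\ell+1}.
\]

Suppose next that $u\ge u_1$. We show by induction that $\rf(P_\ell,P'_\ell)\ge2\gamma^\ell y_\ell=2m^3((1+u_1)R)^\ell$. Since $1+u_1\le2$, we have $W_\ell\ge m(1+u_1)\cdot2\gamma^\ell y_\ell$. Lemma~\ref{lem:no} then gives
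\[
\rf(P_{\ell+1},P'_{\ell+1})\ge R(1+u_1)\cdot2\gamma^\ell y_\ell=2\gamma^{\ell+1}y_{\ell+1}.
\]

Recall that $\rf/2\le\nni$. On the pair $(P_L,P'_L)$, both $\rf/2$ and $\nni$ are thus at most $y_L$ in the first case and at least $\gamma^Ly_L$ in the second. For constant $L$ the reduction takes polynomial time, which proves the first statement. For $L=\lceil\log m\rceil$ it takes time $2^{O(\log^2m)}$, and~\eqref{eq:n} gives $\gamma^L=2^{\Omega(\sqrt{\log n})}$. This proves the second.
\end{proof}

\section{Unrooted and Temporal Versions}\label{sec:cons}

\paragraph*{Unrooted version.}
The NNI distance is often stated for unrooted trees whose internal vertices have degree three, as in~\cite{DHJ}. An interchange then swaps two subtrees across an internal edge. Among the bipartitions of the leaves defined by edges, it replaces one by another.

\begin{corollary}
The statements about $\nni$ in Theorems~\ref{thm:alg} and~\ref{thm:hard} also hold for unrooted unlabeled trees.
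\end{corollary}
\begin{proof}
Fix a leaf $x$ of the first tree. An optimal sequence carries it to some leaf $x'$ of the second. Deleting the distinguished leaf and rooting the tree at its neighbor identifies unrooted interchanges with rooted ones. So it suffices to run the rooted algorithm for every choice of $x'$.

For hardness, let $P,P'$ be shapes with $n$ leaves, and let $G$ consist of a single leaf and a caterpillar with $n$ leaves. Attach the three trees of $P+G$ to a new vertex, and do the same for $P'+G$. The unrooted distance $k$ between the results is at most $\nni(P,P')$. Each has $2n+1$ leaves, and the smaller sides of its bipartitions are exactly the clusters of the corresponding forest. Hence $2k\ge\rf(P+G,P'+G)=\rf(P,P')$ by Lemma~\ref{lem:cancel}. So $k$ lies between $\rf/2$ and $\nni$, and it inherits the gap in the proof of Theorem~\ref{thm:hard}.
\end{proof}

\paragraph*{Temporal version.}
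We now return to Definition~\ref{def:temporal}, with $\chi$ given and $\rho$ to be minimized.

\begin{corollary}
If all levels are resolved, the least $\rho$ admitting an \textsc{Interchange $(\chi,\rho)$-Clustering} can be approximated within $2^{O(\sqrt{\log n})}$ in polynomial time. The lower bounds of Theorem~\ref{thm:hard} hold already for two resolved levels and $\chi=0$. For two arbitrary levels, it is \NP-hard to decide whether an \textsc{Interchange $(0,0)$-Clustering} exists.
\end{corollary}
\begin{proof}
An $\ell^\infty$-nearest ultrametric to a finite metric can be computed in polynomial time~\cite{FKW}. For a resolved level, any binary dendrogram of that ultrametric has the unique admissible tree. Applying Theorem~\ref{thm:alg} to consecutive levels gives the first claim.

Given a shape, let the distance between two distinct leaves be the size of their lowest common ancestor. With $\chi=0$ this level is resolved, and its tree is the given shape. This gives the second claim.

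For the last claim we reduce from the strongly \NP-hard problem \textsc{3-Partition}~\cite{GJ}; compare the partition reduction for metric trees in~\cite{AFNSW}. The input consists of integers $s_1,\dots,s_{3k}\in(K/4,K/2)$ with sum $kK$. Divide the first level into groups of sizes $s_1,\dots,s_{3k}$, and the second into $k$ groups of size $K$. Distinct points are at distance $1$ within a group and $2$ otherwise. A tree can be given heights that $0$-fit a level exactly when every group is a cluster. Clusters are nested or disjoint, and every $s_i<K$. So one shape serves both levels exactly when the $s_i$ can be divided into sets of sum $K$.
\end{proof}

\section*{Conclusion}

Several questions remain. Our two bounds leave the constant in the exponent undetermined. Under the weaker assumption $\textsc{P}\ne\NP$ we exclude only constant factors, since every round of the reduction multiplies the size by a polynomial in $m$. The hard instances contain very long paths, and it would be useful to know the best ratio for trees of logarithmic height. Finally, the algorithm relies on partners having equal size. A model in which points appear and disappear between levels, as in~\cite{DRS}, would need a different way to choose where paths are cut.

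\begin{thebibliography}{99}

\bibitem{AFNSW}
P.~K. Agarwal, K.~Fox, A.~Nath, A.~Sidiropoulos, and Y.~Wang.
Computing the Gromov--Hausdorff distance for metric trees.
\emph{ACM Trans. Algorithms}, 14(2), 2018.

\bibitem{AFHTT}
T.~Akutsu, D.~Fukagawa, M.~M. Halld\'orsson, A.~Takasu, and K.~Tanaka.
Approximation and parameterized algorithms for common subtrees and edit distance between unordered trees.
\emph{Theoret. Comput. Sci.}, 470, 2013.

\bibitem{CW}
K.~Culik II and D.~Wood.
A note on some tree similarity measures.
\emph{Inform. Process. Lett.}, 15(1), 1982.

\bibitem{DHJ}
B.~DasGupta, X.~He, T.~Jiang, M.~Li, J.~Tromp, and L.~Zhang.
On computing the nearest neighbor interchange distance.
In \emph{Discrete Mathematical Problems with Medical Applications}, DIMACS Series 55, 2000. Preliminary version in SODA, 1997.

\bibitem{DRS}
T.~K. Dey, A.~Rossi, and A.~Sidiropoulos.
Temporal hierarchical clustering.
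arXiv:1707.09904, 2017.

\bibitem{FKW}
M.~Farach, S.~Kannan, and T.~Warnow.
A robust model for finding optimal evolutionary trees.
In \emph{STOC}, 1993.

\bibitem{GJ}
M.~R. Garey and D.~S. Johnson.
\emph{Computers and Intractability}.
Freeman, 1979.

\bibitem{GM}
A.~M. Garsia and S.~C. Milne.
A Rogers--Ramanujan bijection.
\emph{J. Combin. Theory Ser. A}, 31(3), 1981.

\bibitem{Has}
J.~H\aa stad.
Some optimal inapproximability results.
\emph{J. ACM}, 48(4), 2001.

\bibitem{KMR}
D.~Karger, R.~Motwani, and G.~D.~S. Ramkumar.
On approximating the longest path in a graph.
\emph{Algorithmica}, 18(1), 1997.

\bibitem{LEHM}
M.~Lafond, N.~El-Mabrouk, K.~T. Huber, and V.~Moulton.
The complexity of comparing multiply-labelled trees by extending phylogenetic-tree metrics.
\emph{Theoret. Comput. Sci.}, 760, 2019.

\bibitem{LTZ}
M.~Li, J.~Tromp, and L.~Zhang.
On the nearest neighbour interchange distance between evolutionary trees.
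\emph{J. Theoret. Biol.}, 182, 1996.

\bibitem{OR}
R.~Ostrovsky and Y.~Rabani.
Low distortion embeddings for edit distance.
\emph{J. ACM}, 54(5), 2007.

\bibitem{Rob}
D.~F. Robinson.
Comparison of labeled trees with valency three.
\emph{J. Combin. Theory Ser. B}, 11(2), 1971.

\bibitem{RF}
D.~F. Robinson and L.~R. Foulds.
Comparison of phylogenetic trees.
\emph{Math. Biosci.}, 53, 1981.

\end{thebibliography}
\end{document}
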